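# THE PRICE OF DELIBERATING ON SAMPLE MEANS: A CUBE-ROOT BARRIER FOR LEARNING SOCIALLY STABLE MATCHINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recent model of matching under social influence, a platform chooses which evaluations take place, and the $N$ players then deliberate from their own sample means. The known lower bound for this model does not use the fact that the platform cannot correct those means. We show that this restriction has a polynomial cost, because adaptive sampling biases the means and social averaging does not remove the bias. Let $L=\log(1/\delta)$, and let $H_2$ be the allocation complexity of resolving all social rankings. For Gaussian noise, large $N$ and $\delta\le N^{-2}$, every $\delta$-correct procedure needs $\Omega\big((L+(NL)^{1/3})H_2\big)$ evaluations on some instance. This holds on a star network with common arm priorities, where a platform free to announce the matching needs only $\tilde O(LH_2)$. For arbitrary known networks and priorities on $K$ arms, we give a procedure with expected cost $\tilde O\big((L+(NL)^{1/3})(H_2+NK)\big)$. At $\delta=N^{-2}$ and on instances with $H_2\ge NK$, the optimal worst-case overhead over $H_2$ is therefore $N^{1/3}$, up to logarithms. The previous guarantee was linear in $N$.

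## 1 INTRODUCTION

Job seekers who discuss employers bring their own experience to the conversation. A platform can arrange more interviews, but it cannot make anyone forget an earlier one. Anonymous (2026), which we call the source paper, builds this feature into a pure-exploration problem. When sampling ends, the players start Friedkin–Johnsen dynamics from their cumulative sample means, and Gale–Shapley is run on the resulting opinions.

The source paper proves a lower bound of order $LH_{\rm opt}$, where $H_{\rm opt}\le 2H_2$. Its algorithm SAE-Q costs $(L+s)H_2+NK$ up to logarithms. Here $s$ is the largest number of player–arm pairs entering one comparison, and $s=2N$ as soon as one player is influenced by everyone. Its variant for common priorities also carries polynomial factors. It is natural to suspect that these factors come only from the analysis.

We show that a polynomial factor is forced by the protocol, and we find its exponent. A player with a close decision must be sampled more than a player with an easy one. Counts therefore depend on the data, and sample means become biased. Each bias is harmless to its owner. A listener who averages many opinions, however, averages away the noise and keeps the bias.

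Our contributions are as follows.

- We prove that, for $\delta\le N^{-2}$, no sampling or stopping rule avoids a worst-case overhead of order $L+(NL)^{1/3}$ over $H_2$ (Section 5). A single listener is enough, and the proof covers procedures that try to cancel the bias on purpose.
- We attain this overhead on every known network, up to logarithms and the replacement of $H_2$ by $H_2+NK$ (Section 6). The algorithm chooses final counts that have a short description, which limits their correlation with the noise.
- We show that the cube-root term disappears if the platform may announce the matching itself (Proposition 1). It is therefore a cost of the deliberation protocol.

## 2 Motivating Illustration of Aggregated Bias

This section is informal, ignores $L$, and is not used in the proofs.

Suppose each of $k$ players compares a private arm with a common arm $b$, and their gaps have density proportional to $e^{-x}$ on $[x_0,\infty)$. These decisions cost about $1/x_0$ evaluations per player. A listener averages their opinions of $b$ and faces a gap $\Delta$. Controlling the listener's variance costs about $1/(k\Delta^2)$ evaluations per player.

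A Gaussian sample mean with a random count $n$ has bias $\frac{d}{dx}\mathbb E_x[1/n]$. Players near $x_0$ need $n\gtrsim x_0^{-2}$, so integration by parts gives an average bias of about $\mathbb E[1/n]-x_0^2$. If $\Delta$ is a large multiple of $x_0^2$, the listener therefore needs about $1/\Delta$ evaluations per player.

Take $x_0\asymp k^{-1/3}$ and $\Delta\asymp k^{-2/3}$. Both variance requirements are met with $k^{1/3}$ evaluations per player, whereas the bias demands $k^{2/3}$.

## 3 Related Work

**Pure exploration in matching markets.** The closest work is the source paper, whose model and benchmarks we use. Pagare et al. (2025) and Athanasopoulos et al. (2026) study identification without social influence. Change-of-measure bounds (Kaufmann et al., 2016) can be loose at moderate confidence for reasons that affect every learner (Simchowitz et al., 2017). Our obstruction affects only learners whose answer is computed from sample means.

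**Bias of adaptively collected data.** Sequential bias calculations go back to Cox (1952); see also Coad & Woodroofe (1998). Nie et al. (2018) and Shin et al. (2019) determine the sign of the bias for classes of bandit rules. Neel & Roth (2018) reduce it through differential privacy. Lattimore (2023) exhibits an adaptive design that is hard for every estimator. We reverse these roles: the estimator is fixed, and the bound holds for every correct design. We know of no earlier sample complexity lower bound of this kind.

**Algorithmic ingredients.** Our first phase is elimination with fresh samples, as in Fiez et al. (2019). Controlling adaptivity through description length is standard in adaptive data analysis (Dwork et al., 2015). Our count update has the form of AdaGrad (Duchi et al., 2011). The new step shows that nearly optimal counts can be compressed enough to match the lower bound.

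## 4 Model and Learning Protocol

**Preferences.** There are $N$ players and $K\ge2$ arms with known strict priorities. A known influence network and anchoring weights $\alpha_u\in(0,1]$ determine a nonnegative column-stochastic operator $\Gamma$. Intrinsic means $\mu\in(0,1]^{N\times K}$ induce social utilities $\theta_{u,v}=\sum_w\Gamma_{w,u}\mu_{w,v}$. An instance is *admissible* if these give strict preferences. The target $M^\star(\mu)$ is the player-optimal stable matching, with the outside option ranked last.

**Procedures.** Evaluating a pair $e=(w,v)$ returns $\mu_e$ plus independent, centered, 1-sub-Gaussian noise. The cost $C_\tau$ is the total number of evaluations. At stopping, $\hat\mu_e$ is the mean of all evaluations of $e$, or zero if there were none.

A procedure is *deliberative* if its output is Gale–Shapley applied to $\Gamma^\top\hat\mu$. This is the protocol of Section 4 of the source paper. An *unrestricted* procedure may output any matching. Either kind is *$\delta$-correct* if, on every admissible instance, it stops almost surely and outputs $M^\star(\mu)$ with probability at least $1-\delta$.

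**Benchmarks.** Put $d=NK$, $J=N\binom K2$ and $L=\log(1/\delta)$, with $\delta<1/2$. For each of the $J$ comparisons $c=(u,a,b)$, define
$$g_c=\theta_{u,a}-\theta_{u,b},\qquad \Delta_c=|g_c|,\qquad V_c(x)=\sum_w\Gamma_{w,u}^2\big(x_{w,a}^{-1}+x_{w,b}^{-1}\big).$$
Let $\Delta_{\min}=\min_c\Delta_c$ and $\ell_0=\log(d/\Delta_{\min})$. The notation $\tilde O$ hides powers of $\ell_0$ only. The source paper's benchmarks are
$$H_2=\min\{\|x\|_1: x>0,\ V_c(x)\le\Delta_c^2\ \ \forall c\},$$
$$H_{\rm opt}=\inf\Big\{\|x\|_1:x\ge 0,\ \tfrac12\textstyle\sum_ex_e(\mu_e-\lambda_e)^2\ge1\text{ for all admissible }\lambda\text{ with }M^\star(\lambda)\ne M^\star(\mu)\Big\}.$$

We use two of its results. Its Theorem 1 states that $\mathbb E_\mu C_\tau\ge{\rm kl}(1-\delta,\delta)H_{\rm opt}$ for every $\delta$-correct procedure under unit-variance Gaussian noise. Its Proposition 9 states that $H_{\rm opt}\le2H_2$. Cauchy–Schwarz also gives $H_2\ge4/\Delta_{\min}^2$.

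## 5 Learning Challenges

### 5.1 Learning Without the Deliberation Constraint

If the platform may discard old samples, standard elimination has no polynomial overhead.

**Proposition 1 (Unrestricted procedures).** *For every network and all priorities, some unrestricted $\delta$-correct procedure satisfies $\mathbb E_\mu C_\tau=O\big(L(H_2+NK)\ell_0^2\big)$ on every admissible instance.*

The proof is in Appendix C.1.

### 5.2 Sample Complexity Lower Bound

The *listener market* has players $0,1,\dots,k$, where $k=N-1$, and arms $1,\dots,k,a,b$. Every arm has the priority $1\succ\dots\succ k\succ0$. Players $1,\dots,k$ have anchoring weight $1$. Player $0$ has anchoring weight $1/2$ and listens equally to the others. Thus
$$\theta_{w,v}=\mu_{w,v}\quad(w\ge1),\qquad\theta_{0,v}=\tfrac12\mu_{0,v}+\tfrac1{2k}\sum_{w\ge1}\mu_{w,v}.$$

**Theorem 1 (Lower bound for deliberative procedures).** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\delta\le N^{-2}$, and assume unit-variance Gaussian noise. For every deliberative $\delta$-correct procedure on the listener market, some admissible $\mu$ satisfies*
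$$\mathbb E_\mu C_\tau\ \ge\ c_0\big(L+(NL)^{1/3}\big)H_2(\mu).$$
*This instance has $H_2\ge NK$, $\Delta_{\min}\ge N^{-4}$ and $H_{\rm opt}\ge c_0H_2$.*

The proof, in Appendix B, places an exponential prior on the private gaps. This moves the posterior mean of the listener's gap away from its sample-mean estimate, in a fixed direction, whatever the sampling rule. The platform could offset the shift only by undersampling players with small gaps, and correctness forbids that.

**Remark 1.** Under common priorities, the source paper replaces $H_2$ by a smaller benchmark $H_{\rm SD}$. Its Theorem 6 then carries two polynomial factors, the number of stages and the support size, which it discusses in its Appendix F.9. Theorem 1 holds with $H_{\rm SD}\le H_2$ in place of $H_2$. Those two factors therefore cannot both be removed.

## 6 Learning with Compressed Counts

The algorithm first estimates the scale of every gap in a pilot phase. Pilot samples stay in the players' means, so it then dilutes them with fresh samples. The difficulty is that the final counts set the weights of the pilot noise, and are themselves chosen from that noise. We make the counts depend on the pilot only through a short record.

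**Subroutine COUNTS.** The input consists of positive integers $t_1,\dots,t_N$, a finite set $\mathcal Q\subset\mathbb R_+^N$, and numbers $R\ge\Lambda\ge1$. Set
$$h=\|t\|_1,\qquad m=\lceil\Lambda N/R\rceil,\qquad\gamma=R^2h/m.$$
Start from $r_w=r_w^0:=\max\{Rh/N,\ \Lambda t_w\}$. While some $q\in\mathcal Q$ satisfies
$$\sum_wt_w\min\{1,\gamma q_w^2/r_w^2\}>h/m,\tag{1}$$
replace $r_w^2$ by $r_w^2+\gamma q_w^2$ for every $w$. Return $(\lceil r_w\rceil)_w$.

**Algorithm 1 (Pilot and top-up).** Fix a sufficiently large absolute constant $\kappa$. Initially all comparisons are active.

1. **Pilot.** For $j=1,2,\dots$, while some comparison is active:
   - Set $\epsilon_j=2^{-j}$ and $\beta_j=2\log(2Jd^264^j)$.
   - Choose $y>0$ with $V_c(y)\le\epsilon_j^2$ for all active $c$, and with $\|y\|_1$ at most twice the infimum.
   - Evaluate each pair $e$ another $\lceil\beta_jy_e\rceil$ times.
   - Estimate the active gaps from this epoch's samples alone. If the estimate for $c$ exceeds $2\epsilon_j$ in magnitude, deactivate $c$ and set $\rho_c=\epsilon_j$.

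   Let $j_*$ be the last epoch, let $t_e$ be the total counts, and put $\ell=j_*+\lceil\log d\rceil$.

2. **Top-up.** Set $\Lambda=\lceil\kappa(L+\ell)\rceil$ and $R=\Lambda+\kappa\ell(\Lambda N)^{1/3}$. For each arm $v$, run COUNTS on $t_{\cdot,v}$ and
$$\mathcal Q_v=\{\Gamma_{\cdot,u}/\rho_c:\ c=(u,a,b),\ v\in\{a,b\}\}.$$
Raise the counts in column $v$ to the returned values $n_{\cdot,v}$.

3. **Check.** Compute $\tilde g_c$ from the top-up samples alone and $\hat g_c$ from all samples. Stop if, for every $c$, we have $|\tilde g_c|\ge\rho_c/2$ and the two estimates have the same sign.

4. **Fallback.** Otherwise, for successive $i\ge\log_2\max_en_e$, raise every count to $2^i$ and recompute $\hat g_c$. Stop once $\min_c|\hat g_c|>\zeta_i:=2\sqrt{2^{-i}\log(8Ji^2/\delta)}$.

**Theorem 2 (Upper bound).** *For every known network, all priorities and every $\delta\in(0,1/2)$, Algorithm 1 is a deliberative $\delta$-correct procedure. On every admissible instance,*
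$$\mathbb E_\mu C_\tau=O\Big(\big(L+(NL)^{1/3}\big)(H_2+NK)\,\ell_0^4\Big).$$

The proof is in Appendix C. On the instances of Theorem 1 we have $NK\le H_2$ and $\ell_0=O(\log N)$. The two theorems therefore match up to $\log^4N$ for every $\delta\le N^{-2}$. The cube-root term dominates exactly when $L\le\sqrt N$.

**Remark 2.** Every feasible allocation for $H_2$ has $x_{w,v}\ge\Gamma_{w,w}^2\ge\alpha_w^2$. The term $NK$ is thus absorbed whenever the anchoring weights are bounded below. For such networks with $s=\Theta(N)$, Theorem 2 improves the source paper's overhead from $L+N$ to $L+(NL)^{1/3}$, up to logarithms.

## 7 CONCLUSION

When players deliberate from their own sample means, the information lower bound can be off by a polynomial factor. For Gaussian noise and $\delta\le N^{-2}$, we determined the optimal worst-case overhead over $H_2+NK$ up to logarithms. Two questions remain open. Our lower bound does not cover constant $\delta$. Our upper bound is stated for $H_2$, and we do not know whether the same overhead is achievable for $H_{\rm SD}$.

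## A Concentration and Change of Measure

Both tools in this appendix are standard. At any time, let $n_e$ be the count of pair $e$ and $S_e$ the sum of its noise terms. For deterministic weights $f_e$ and any adaptive rule,
$$\Pr\Big(\text{at some time, }\ \big|\textstyle\sum_ef_eS_e\big|\ge y\ \text{ and }\ \sum_ef_e^2n_e\le\nu\Big)\le2e^{-y^2/(2\nu)}.\tag{2}$$
This is Ville's inequality for the supermartingales $\exp(\eta\sum f_eS_e-\frac{\eta^2}2\sum f_e^2n_e)$ with $\eta=\pm y/\nu$. The one-sided version holds without the factor $2$.

**Lemma 1 (Forced precision).** *Assume unit-variance Gaussian noise. Let admissible $\mu,\lambda$ differ only in entry $e$ and have different targets. Put $D=n_e(\mu_e-\lambda_e)^2/2$, evaluated at stopping. Every $\delta$-correct procedure satisfies*
$$\Pr_\mu\big(\text{the output is correct and }D\le L/36\big)\le2\delta^{0.6}.$$

*Proof.* The log-likelihood ratio of $\mu$ to $\lambda$ is $D+Z$, where $Z=(\mu_e-\lambda_e)S_e$. By the one-sided form of (2), the event $\{Z>L/3,\ D\le L/36\}$ has probability at most $\delta$. On the rest of the event in the lemma, the likelihood ratio is at most $e^{13L/36}$ and the output is wrong under $\lambda$. That part has probability at most $e^{13L/36}\delta=\delta^{23/36}$. ∎

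## B Proof of Theorem 1

Throughout, $k=N-1$ is large, and $o(1)$ is uniform over $\delta\le N^{-2}$. Set
$$L_0=\min\{L,\sqrt N\},\quad x_0=(L_0^2/k)^{1/3},\quad A=1200,\quad\Delta=Ax_0^2/L_0,\quad\sigma=k^{-3}.$$
We will use
$$x_0\le2,\qquad kx_0^2\ge k^{1/3},\qquad\Delta^2=A^2x_0/k.$$

### B.1 The instances

For an arm $v\in\{1,\dots,k\}$, set $\mu_{v,v}=0.7$ and $\mu_{u,v}=(k+v)/(10k)$ for $u\ne v$. The $2N$ entries of columns $a$ and $b$ are parametrized by $z\in\mathbb R^{2N}$:
$$\mu_{u,b}=0.7+\sigma z_{u,b}\ \ (u\ge0),\qquad\mu_{w,a}=0.6+\sigma z_{w,a}\ \ (w\ge1),\qquad\mu_{0,a}=0.8+\sigma z_{0,a}.$$
For $w\ge1$, put $X_w=-z_{w,b}$. Define the linear form $g(z)=\sum_ep_ez_e$ by
$$p_{0,b}=\tfrac12,\qquad p_{w,b}=\tfrac1{2k}\ \ (w\ge1),\qquad p_{u,a}=-p_{u,b}.$$
Then
$$\theta_{w,w}-\theta_{w,b}=\sigma X_w,\qquad\theta_{0,b}-\theta_{0,a}=\sigma g(z).\tag{3}$$

Call $z$ *moderate* if $\|z\|_\infty\le4k^2$. For moderate $z$, the means lie in $(0,1]$. Each player's two best arms are those in (3), and every other comparison has gap at least $1/(20k)$.

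The target is given by serial dictatorship. If all $X_w>0$, each player $w\ge1$ takes arm $w$, and the listener takes $b$ if $g>0$ and $a$ if $g<0$. If exactly one $X_w$ is negative, player $w$ takes $b$.

### B.2 The prior

Call the $k+1$ entries $(w,a)$, $w\ge1$, and $(0,b)$ *flat*. Let
$$\mathcal S=\{z:\ X_w\ge x_0\ \text{for all }w\ge1,\quad|z_e|\le k^2\ \text{for all flat }e\}.$$
Let $\Pi$ be the measure with density proportional to $\exp(\sum_{w\ge1}z_{w,b})$ on $\mathcal S$. The entry $z_{0,a}$ is unconstrained, so we may use $g$ as a coordinate in its place. We normalize $\Pi$ so that each slab $\{g\in I\}$ has mass $|I|/\Delta$.

On any such slab, the variables $E_w=X_w-x_0$ are standard exponentials, the flat entries are uniform, and all of these are independent.

Call $z\in\mathcal S$ *typical* if
$$\Delta\le g\le2\Delta,\qquad\tfrac1{10k}\le E_w\le k^{1/3}\ \ \forall w,\qquad\sum_wX_w^{-2}\le\frac{10k}{x_0},\qquad|z_e|\le k^2-6k\Delta\ \ \forall\text{ flat }e.$$
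On the slab $\{\Delta\le g\le2\Delta\}$, the second condition fails with probability at most $0.1+o(1)$. The third fails with probability at most $0.1$, since $\mathbb EX_w^{-2}\le1/x_0$. The fourth fails with probability $O(\Delta)=o(1)$. Hence typical points have mass at least $0.8-o(1)$.

A typical point has $\|z\|_\infty\le3k^2$. It therefore stays moderate under every perturbation used below.

**Lemma 2 (Benchmarks).** *Every typical instance satisfies*
$$\frac{2k}{9A^2\sigma^2x_0}\le H_{\rm opt}\le2H_2\le\frac{82k}{\sigma^2x_0}.$$
*It also has $H_2\ge NK$ and $\Delta_{\min}\ge N^{-4}$.*

*Proof.* To bound $H_2$, add three allocations.

- Put $2/(\sigma X_w)^2$ on each of $(w,w)$ and $(w,b)$. This resolves player $w$'s comparison in (3), at total cost at most $40k/(\sigma^2x_0)$.
- Put $2\Gamma_{u,0}/(\sigma\Delta)^2$ on each of $(u,a)$ and $(u,b)$. This resolves the listener's comparison, at cost $4k/(A^2\sigma^2x_0)$.
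- Put $800k^2$ on every pair. This resolves all other comparisons, at cost $O(k^4)$.

The sum is at most $41k/(\sigma^2x_0)$.

Subtracting $3\Delta$ from every $z_{u,b}$ makes $g$ negative and changes the target. Hence $H_{\rm opt}\ge2/(3\sigma\Delta)^2$, which is the stated lower bound. The last two claims follow from this bound and from $\Delta_{\min}\ge\min\{\sigma\Delta,\sigma x_0,1/(20k)\}$. ∎

If $L>\sqrt N$, then $L\ge(NL)^{1/3}$. Theorem 1 then follows from Lemma 2 and the source paper's lower bound, applied to any typical instance. From now on we assume $L=L_0$.

### B.3 A cheap procedure has many good transcripts

Put $\bar C=k/(20\sigma^2\Delta)$. Suppose, for a contradiction, that a deliberative $\delta$-correct procedure has $\mathbb E C_\tau\le\bar C/10$ on every typical instance.

Let $\omega$ denote a complete transcript, including the random seed. Let $\mathbb Q(dz,d\omega)=\Pi(dz)\Pr_z(d\omega)$, restricted to transcripts that stop. This makes sense even for inadmissible $z$, and
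$$\mathbb Q(g\in I)\le|I|/\Delta.\tag{4}$$
For each of the $2N$ entries, let $\hat z_e$ be the sample mean in the $z$ coordinates, and let $\nu_e=1/(\sigma^2n_e)$.

Let $\mathcal G$ be the set of pairs $(z,\omega)$ such that:

1. $z$ is typical, the output is correct, and $C_\tau\le\bar C$;
2. $n_e\ge1$ for all $2N$ entries, and $\nu_{w,b}\le72X_w^2/L$ for all $w\ge1$.

To verify condition 2, apply Lemma 1 once per entry. For $(w,b)$ with $w\ge1$, replace $X_w$ by $-X_w$. This changes the target and gives $D=2X_w^2/\nu_{w,b}$. For any other entry, subtract $3\Delta/p_e$ from $z_e$, which makes $g$ negative.

Thus a correct run on a typical instance violates condition 2 with probability at most $4N\delta^{0.6}=o(1)$. Together with Markov's inequality for $C_\tau$, this gives
$$\mathbb Q(\mathcal G)\ge\tfrac12.\tag{5}$$

### B.4 Shifting the instance while fixing the transcript

For a transcript with all $n_e\ge1$, define
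$$G=\sum_ep_e^2\nu_e,\qquad \xi_e=\frac{p_e\nu_e}G,\qquad B=\frac1{2k}\sum_{w\ge1}\nu_{w,b},\qquad Y=B+g(\hat z).$$
These quantities depend only on $\omega$. They satisfy $g(\xi)=1$ and $|\xi_e|\le1/|p_e|\le2k$.

On $\mathcal G$, Cauchy–Schwarz gives $B\ge k/(2\sigma^2\bar C)=10\Delta$. Also, the output gives $b$ to the listener and leaves $a$ unmatched. It is stable for the deliberated preferences, so $g(\hat z)\ge0$. This is the only step that uses the deliberation constraint. It yields
$$Y\ge10\Delta\quad\text{on }\mathcal G.\tag{6}$$

The sampling and stopping rules contribute a likelihood factor that does not depend on $z$. Hence, on transcripts with all $n_e\ge1$, we can write $\mathbb Q=\varphi(z,\omega)\,dz\,\mathcal A(d\omega)$ for a $\sigma$-finite measure $\mathcal A$, where
$$\varphi(z,\omega)=\mathbf 1_{\mathcal S}(z)\exp\Big(\sum_{w\ge1}z_{w,b}-\sum_e\frac{(z_e-\hat z_e)^2}{2\nu_e}\Big).$$
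If $z$ and $z+\eta\xi$ both lie in $\mathcal S$, expanding the squares gives
$$\log\frac{\varphi(z+\eta\xi,\omega)}{\varphi(z,\omega)}=\frac\eta G\Big(Y-g(z)-\frac\eta2\Big).\tag{7}$$
When $\eta$ depends only on $\omega$, the map $(z,\omega)\mapsto(z+\eta\xi,\omega)$ is a translation for each $\omega$. It therefore preserves $dz\,\mathcal A(d\omega)$.

We split $\mathcal G$ into two parts and shift each by some $|\eta|\le3\Delta$. Every coordinate then moves by at most $6k\Delta$, so the flat entries stay within their ranges.

**Case 1: $8G/Y\le3\Delta$.** Call this part $\mathcal G_1$, and take $\eta=8G/Y$. By (6) and condition 2, $X_w$ decreases by
$$\eta\xi_{w,b}=\frac{4\nu_{w,b}}{kY}\le\frac{28.8X_w^2}{kL\Delta}\le\frac{X_w^2}{40kx_0^2}\le\frac1{20k}+\frac{E_w^2}{20kx_0^2}\le E_w.$$
The last step uses $1/(10k)\le E_w\le kx_0^2$. The shifted point therefore lies in $\mathcal S$.

By (6), the right side of (7) is at least $8(1-3.5\Delta/Y)\ge5.2$. The image lies in $\{\Delta\le g\le5\Delta\}$, which has mass at most $4$ by (4). Hence
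$$\mathbb Q(\mathcal G_1)\le4e^{-5.2}<0.03.$$

**Case 2: $8G/Y>3\Delta$.** Call this part $\mathcal G_2$, and take $\eta=-3\Delta$. Every $X_w$ increases, so the shifted point lies in $\mathcal S$. The right side of (7) is at least
$$-\frac{3\Delta}G\Big(Y+\frac\Delta2\Big)\ge-\frac8Y\Big(Y+\frac\Delta2\Big)\ge-8.4.$$
The shifted instance is admissible and has $-2\Delta\le g\le-\Delta$. The unchanged transcript still gives $b$ to the listener, which is now wrong. By $\delta$-correctness, the image has mass at most $\delta$. Hence
$$\mathbb Q(\mathcal G_2)\le e^{8.4}\delta=o(1).$$

The two cases contradict (5). Some typical instance therefore has $\mathbb EC_\tau>\bar C/10$. By Lemma 2,
$$\frac{\mathbb EC_\tau}{H_2}\ge\frac{x_0}{8200\Delta}=\frac{(kL)^{1/3}}{8200A}.$$
Since $L\le(NL)^{1/3}$ in this range, Theorem 1 follows. ∎

## C Analysis of Algorithm 1

### C.1 The pilot

Call epoch $j$ *bad* if it is executed and some active gap is estimated with error above $\epsilon_j$. Put $j_0=\lceil\log_2(6/\Delta_{\min})\rceil=O(\ell_0)$.

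**Lemma 3 (Pilot guarantees).**

*(a) Epoch $j$ is bad with probability at most $d^{-2}64^{-j}$. For $j\ge j_0$, the event $j_*>j$ implies that epoch $j$ is bad.*

*(b) On every path, $V_c(t)\le\rho_c^2$ for all $c$, and $\|t\|_1=O(d\ell4^{j_*})$.*

*(c) If no epoch is bad, then $j_*\le j_0$, every $\rho_c<\Delta_c$, every sign at deactivation is correct, and $\|t\|_1=O(\ell_0^2(H_2+d))$.*

*Proof.* Given the past, each active estimate has variance proxy at most $\epsilon_j^2/\beta_j$. A union bound gives the probability in (a). A comparison that survives an epoch that is not bad has $\Delta_c\le3\epsilon_j$. This is impossible for $j\ge j_0$.

For (b), the counts $t$ dominate the allocation of the epoch that deactivated $c$. Also, the constant allocation $2\cdot4^j$ is feasible in epoch $j$, and $\beta_j=O(\ell)$ for $j\le j_*$.

For (c), deactivation means that the estimate exceeds $2\epsilon_j$ in magnitude while its error is at most $\epsilon_j$. This gives the correct sign and $\rho_c<\Delta_c$. Comparisons active in epoch $j$ satisfy $\Delta_c\le6\epsilon_j$, so $36$ times an optimizer of $H_2$ is feasible. Epoch $j$ thus costs $O(d+\beta_jH_2)$. ∎

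*Proof of Proposition 1.* Run the pilot with $\beta_j+2L$ in place of $\beta_j$. Output Gale–Shapley on the signs recorded at deactivation, or an arbitrary matching if they are inconsistent. The probabilities in Lemma 3(a) gain a factor $\delta$, so the procedure is $\delta$-correct. The cost bounds in (b) and (c) gain a factor $O(L)$.

Paths with a bad epoch and $j_*\le j_0$ contribute $O(d^{-2}\cdot Ld\ell_04^{j_0})=O(L\ell_0H_2)$ to the expectation. Paths with $j_*>j_0$ contribute $O(L\ell_0)$, by summing the tail in (a). ∎

### C.2 Compressing the counts

**Lemma 4 (Compression).** *Suppose $\sum_wq_w^2/t_w\le1$ for every $q\in\mathcal Q$. Then COUNTS stops after $T=O(m\log(2R/\Lambda))$ updates, and the following hold.*

*(a) $r\ge\Lambda t$ and $\|r\|_1\le Rh\big(2+\sqrt{T/m}\big)$.*

*(b) At most $m$ coordinates have $r_w^0\ne Rh/N$.*

*(c) For every $q\in\mathcal Q$, with $W=\{w:\gamma q_w^2>r_w^2\}$,*
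$$\sum_{w\notin W}\frac{t_wq_w^2}{r_w^2}\le\frac1{R^2},\qquad\sum_{w\in W}\frac{q_w\sqrt{t_w}}{r_w}\le\frac1\Lambda.$$

*Proof.* After $T$ updates with vectors $q^1,\dots,q^T$, Cauchy–Schwarz gives
$$\|r\|_1\le\|r^0\|_1+\sum_w\Big(\gamma\sum_i(q^i_w)^2\Big)^{1/2}\le2Rh+\sqrt{\gamma hT}.$$
This proves (a). Part (b) holds because at most $\Lambda N/R$ coordinates can have $\Lambda t_w>Rh/N$.

To bound $T$, let $\Phi=\sum_wt_w\log\big(r_w^2/(r_w^0)^2\big)$. Since $\log(1+y)\ge\min\{1,y\}\log2$, condition (1) shows that each update raises $\Phi$ by at least $(h/m)\log2$. Jensen's inequality and $t_w/r_w^0\le1/\Lambda$ give $\Phi\le2h\log\big(\|r\|_1/(\Lambda h)\big)$. Therefore
$$\frac Tm\log2\le2\log\frac R\Lambda+2\log\Big(2+\sqrt{T/m}\Big),$$
which forces the stated bound on $T$.

At termination, (1) fails for every $q$. The terms outside $W$ give the first inequality in (c). The terms in $W$ give $\sum_Wt_w\le h/m$. Using $r_w^2\ge(Rh/N)\Lambda t_w$ and Cauchy–Schwarz,
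$$\Big(\sum_W\frac{q_w\sqrt{t_w}}{r_w}\Big)^2\le\sum_W\frac{t_w^2}{r_w^2}\le\frac N{R\Lambda m}\le\frac1{\Lambda^2}.\qquad∎$$

By Lemma 3(b), the hypothesis of Lemma 4 holds for every $\mathcal Q_v$. The parameters of Algorithm 1 satisfy $\Lambda\ge\kappa\ell$ and $R^3\ge(\kappa\ell)^3\Lambda N$. Consequently
$$m\le\frac{2R^2}{(\kappa\ell)^2},\qquad\frac R\Lambda\le1+(\kappa\ell N)^{1/3},\qquad T=O(m\ell\log\kappa).\tag{8}$$
In (8) and in the next proof, implied constants do not depend on $\kappa$.

### C.3 Controlling the pilot noise

**Lemma 5 (Residual bias).** *Let $S_e$ be the noise sums at the end of the pilot. With probability at least $1-2d^{-2}$,*
$$\Big|\sum_w\frac{q_wS_{w,v}}{n_{w,v}}\Big|\le\frac5{16}\qquad\text{for all }v\text{ and all }q\in\mathcal Q_v.$$

*Proof.* We split the sum according to the set $W$ of Lemma 4(c).

**Coordinates in $W$.** Apply (2) to every pair $e$ and every possible count. With probability at least $1-d^{-2}$, all pairs satisfy $|S_e|\le\sqrt{2t_e\log(4d^3t_e^2)}$. Lemma 3(b) gives $\log t_e=O(\ell)$. By Lemma 4(c), these coordinates contribute $O(\sqrt\ell/\Lambda)$, which is at most $1/16$ for large $\kappa$.

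**Coordinates outside $W$.** Fix a possible value of $j_*$. This fixes $\ell,\Lambda,R$ and $m$. The weights $\mathbf 1\{w\notin W\}\,q_w/n_{w,v}$ are determined by a record consisting of:

- the arm $v$ and the integer $h$;
- the at most $m$ coordinates in Lemma 4(b), with their counts $t_w$;
- the list of vectors used in the updates, and the vector $q$.

Each vector belongs to the fixed set $\{2^j\Gamma_{\cdot,u}:j\le j_*,\ u\text{ a player}\}$. Every item in the record thus has $e^{O(\ell)}$ possible values. By (8), the number of records is at most
$$\exp\big(O(m\ell^2\log\kappa)\big)\le\exp\big(O(R^2\kappa^{-2}\log\kappa)\big)\le e^{R^2/64}$$
for large $\kappa$.

Each record specifies deterministic weights, so (2) applies to it with $y=1/4$ and $\nu=R^{-2}$. The realized record meets the variance condition by Lemma 4(c). A union bound gives failure probability at most $2e^{-R^2/64}$ for this value of $j_*$. Since $R\ge\kappa(j_*+\log d)$, the sum over all values of $j_*$ is at most $d^{-2}$. Outside this event, the coordinates not in $W$ contribute at most $1/4$. ∎

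### C.4 Proof of Theorem 2

**Step 1: The top-up samples.** Condition on the pilot. Since $n\ge\Lambda t$ and $V_c(t)\le\rho_c^2$, the estimate $\tilde g_c$ has variance proxy at most $\rho_c^2/(\Lambda-1)$. The top-up noise in $\hat g_c$ has variance proxy at most $\rho_c^2/\Lambda$. For large $\kappa$, the following therefore hold for all $c$, with probability at least $1-\delta/(2d^2)$:
$$|\tilde g_c-g_c|<\rho_c/2,\qquad|\text{top-up noise in }\hat g_c|\le\rho_c/4.\tag{9}$$

**Step 2: Correctness.** If the check passes under (9), every $\hat g_c$ has the correct sign. Deliberation then produces $M^\star$.

In the fallback, apply (2) at the common count $2^i$, where the variance proxy is at most $2^{1-i}$. Some error ever reaches $\zeta_i$ with probability at most $\sum_i\delta/(4i^2)<\delta/2$. The total error probability is thus at most $\delta$.

**Step 3: The fallback is rare.** Suppose that no epoch is bad, and that Lemma 5 and (9) hold. Then $\rho_c<\Delta_c$, so $\tilde g_c$ has the correct sign and magnitude above $\rho_c/2$. Adding the pilot noise of the two columns and the top-up noise gives
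$$|\hat g_c-g_c|\le\big(\tfrac5{16}+\tfrac5{16}+\tfrac14\big)\rho_c<\Delta_c.$$
The check therefore passes. Hence the event $\mathcal F$ of entering the fallback has probability $O(d^{-2})$.

**Step 4: Cost of the fallback.** Choose $i_0$ with $2^{i_0}=\Theta\big((L+\ell_0)/\Delta_{\min}^2\big)$ and a large enough constant. Then, for all $i\ge i_0$,
$$\zeta_i\le\Delta_{\min}/2,\qquad2J\exp(-2^i\Delta_{\min}^2/16)\le d^{-1}4^{i_0-i}.$$
By (2), stage $i\ge i_0$ is executed without stopping with probability at most $d^{-1}4^{i_0-i}$. Together with Lemma 3(a), this proves almost sure termination.

Let $C'$ be the cost through the top-up. The first fallback stage has common count at most $2C'$. Summing the costs of later stages gives
$$\mathbb EC_\tau\le\mathbb E\big[C'(1+2d\,\mathbf 1_{\mathcal F})\big]+d\,2^{i_0}\Pr(\mathcal F)+4\cdot2^{i_0}.\tag{10}$$
The last two terms are $O(L\ell_0H_2)$.

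**Step 5: Cost through the top-up.** Put $\Psi=L+(NL)^{1/3}$. Lemma 4(a) and (8) give
$$C'=O\big(R\sqrt\ell\,\|t\|_1\big)=O\big(\ell^2\Psi\|t\|_1\big).$$
We bound the first term of (10) on three events, using Lemma 3.

- If no epoch is bad, then $C'=O(\ell_0^4\Psi(H_2+d))$. Since $d\Pr(\mathcal F)=O(1)$, the contribution has the same order.
- The event that some epoch is bad and $j_*\le j_0$ has probability at most $d^{-2}$. On it, $(1+2d)C'=O(d^2\ell_0^3\Psi4^{j_0})$. Since $4^{j_0}=O(H_2)$, the contribution is $O(\ell_0^3\Psi H_2)$.
- For $j>j_0$, the event $j_*=j$ has probability at most $d^{-2}64^{1-j}$. These events contribute $O\big(\Psi\sum_j(j+\log d)^316^{-j}\big)=O(\ell_0^3\Psi)$.

Substituting into (10) gives $\mathbb EC_\tau=O\big(\Psi(H_2+NK)\ell_0^4\big)$. ∎
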